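\documentclass[a4paper]{scrartcl}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amsthm,amsfonts,bbm,enumerate,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\ind}{\mathbbm{1}_}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CE}{\mathcal{E}}

\title{What the clock is worth:\\
Sharp bounds for claim reporting in a bonus-malus system under exponential utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We ask how much a policyholder gains by reporting claims optimally, rather than with the best constant barrier, in the two-class bonus-malus model of Enzi and Thonhauser. We assume linear or exponential utility, no deductible, and a premium that does not increase with the time since the last report. For every such contract, horizon, claim intensity and risk aversion, we construct a claim size distribution that maximizes the gain in certainty equivalent. The gain never exceeds $\Delta T/e+\sigma$, where $T$ is the horizon, $\Delta$ the spread of the premium rates and $\sigma$ the total surcharge caused by an isolated report. For linear utility, $1/e$ can be replaced by a constant $\kappa_0\approx0.111$. Contracts with one premium rate per class attain both constants in the limit of long horizons, the first as the risk aversion tends to infinity. For these contracts, the worst-case long-run loss remains $\Delta/e$ per unit of time if the barrier may be any bounded function of class, time and wealth. It is asymptotic to $\Delta/(2n)$ if the barrier may use all information but takes only $n$ values.

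\section{Introduction}
A policyholder in a bonus-malus system pays for a reported claim through higher future premiums. It is therefore reasonable to pay small claims out of pocket and to report only those above a barrier. \cite{Straub} considers barriers that stay fixed during an insurance period, while \cite{Lanzenauer} and \cite{DePril} let them vary over the year. \cite{Hastings} and \cite{ZacksLevikson} optimize one barrier per state, and \cite{Dellaert} treat a risk-sensitive policyholder. More recently, \cite{CaoA,CaoB} have solved two-class problems in continuous time, and \cite{Liang} have added competition between insurers.

In the model of \cite{ET}, a report leads to the expensive class and restarts a clock. The cheap class is regained when this clock has run for a fixed time. The barrier may depend on class, time, clock and wealth, and it is computed from a system of Hamilton-Jacobi-Bellman equations. The authors point out that the computed barriers are piecewise constant and that finer ones are costly, and they call for more accurate and efficient schemes. This raises two questions about the room for improvement. How much can even the exact solution gain over a constant barrier? And how much must be lost if the clock is dropped, or if only a few barrier levels are used?

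We are not aware of distribution-free answers in the literature on claim reporting. The closest results concern other models. \cite{EisenbergKruehner} bound the suboptimality of simple dividend strategies under exponential utility, and \cite{Besbes} prove a tight guarantee for static against dynamic pricing of reusable resources.

We answer both questions for linear and exponential utility, for contracts without deductible whose premium does not increase with the time since the last report. Gains and losses are differences of certainty equivalents, and $\Delta$ is the spread of the premium rates.
\begin{enumerate}[(a)]
\item With all other parameters fixed, the gain over the best constant barrier is largest for an explicit claim size distribution (Theorem~\ref{thm:lf}).
\item Up to a boundary term, no strategy gains more than $\Delta/e$ per unit of time, or more than $\kappa_0\Delta\approx0.111\,\Delta$ under linear utility. In the same sense, no strategy saves more than half of the cost in excess of the lowest premium (Theorem~\ref{thm:bound}).
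\item None of these three constants can be improved (Theorems~\ref{thm:neutral} and~\ref{thm:blind}). The examples have one premium rate per class and a long horizon. Those for $1/e$ and $1/2$ have large risk aversion, and they defeat every bounded barrier that depends only on class, time and wealth.
\item With one premium rate per class, the worst-case long-run loss from using only $n$ barrier levels is $(1+o(1))\Delta/(2n)$ per unit of time (Theorem~\ref{thm:levels}).
\end{enumerate}
Some restriction on the utility is needed. For general concave Lipschitz utilities, constant barriers can lose almost the entire bonus (Proposition~\ref{prop:concave}).

Several ingredients have known relatives. The distribution in (a) makes all constant barriers equally good, as the equal-revenue distribution does for prices, see \cite{HartlineRoughgarden}. Its construction needs a variance inequality of the kind that \cite{BarlowProschan} proved for renewal processes with increasing failure rate. The exponential profile behind the constant $1/e$ is familiar from the rent-or-buy problem \citep{Karlin}.

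Section~\ref{sec:model} sets up the model and a verification lemma. Section~\ref{sec:lf} constructs the least favorable distribution, and Section~\ref{sec:bound} proves the distribution-free bounds. Section~\ref{sec:sharp} shows that they are sharp. Section~\ref{sec:levels} deals with piecewise constant barriers, and Section~\ref{sec:num} gives numerical values.

\section{Model setup}\label{sec:model}
Claims arrive at the jump times $T_j$ of a Poisson process $N$ with intensity $\lambda>0$. Their sizes $Y_j$ are i.i.d., independent of $N$, with continuous distribution function $F$ and $F(0)=0$. We write $Z_t=\sum_{j\le N_t}Y_j$. A strategy is a predictable process $b\ge0$, and claim $j$ is reported if $Y_j>b_{T_j}$. The contract ends at time $T$.

In \cite{ET}, a report puts the policyholder into class $I=2$ and sets the clock $s$ to zero. When the clock reaches $\mathcal S$ in class 2, the policyholder moves to class $I=1$ and the clock restarts. We merge class and clock into the \emph{age} $A$, which equals $s$ in class 2 and $\mathcal S+s$ in class 1. The age starts at some $a_0\ge0$, grows at unit speed and is set to zero at each report. The premium rate is a function $\pi(A)$. The wealth $X^b$ starts at $x$, grows at rate $c-\pi(A)$ and is reduced by the retained claims. The aim is to maximize $\E[h(X^b_T)]$.

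Unless stated otherwise, we assume the following.
\begin{enumerate}[({A}1)]
\item There is no deductible, so reported claims are paid in full.
\item The function $\pi$ is nonincreasing and right-continuous.
\item Either $h(x)=-e^{-\gamma x}$ with $\gamma>0$, or $h(x)=x$, which we call the case $\gamma=0$.
\end{enumerate}
The numerical example of \cite{ET} is of this form, except that its utility is cut off at $-10^{10}$. We work without a cut-off and do not use the theorems of that paper.

Only ages up to $a_0+T$ occur, so we may take $\pi$ to be eventually constant. Put
\[
p=\pi-\pi(\infty),\qquad \Delta=p(0),\qquad P(a)=\int_0^ap(v)\diff v,\qquad\sigma=P(\infty).
\]
By (A2), $p(a)=\int\ind{\{a<r\}}\,\mu(\diff r)$ for a measure $\mu$ on $(0,\infty)$ of mass $\Delta$. We call the contract \emph{flat} if each class has a single premium rate. Then $p=\Delta\ind{[0,\mathcal S)}$ and $\sigma=\Delta\mathcal S$.

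The total surcharge and the total outlay in excess of the lowest premium are
\[
\Pi^b=\int_0^Tp(A_t)\diff t,\qquad L^b=\Pi^b+\sum_{j\le N_T}Y_j\ind{\{Y_j\le b_{T_j}\}}.
\]
For $\gamma>0$, let $\CE[L]=\gamma^{-1}\log\E[e^{\gamma L}]$ and $u(y)=(e^{\gamma y}-1)/\gamma$. For $\gamma=0$, let $\CE=\E$ and $u(y)=y$. The \emph{cost} of a strategy is $K(b)=\CE[L^b]$, so that
\[
\E[h(X_T^b)]=h\bigl(x+(c-\pi(\infty))T-K(b)\bigr).
\]
Let $K^*$ be the infimum of $K(b)$ over all strategies. Let $K^n$ be the infimum over all strategies with values in some deterministic set of at most $n$ numbers. Thus $K^1$ is the cost of the best constant barrier, and the gain from optimal reporting is
\[
G=K^1-K^*.
\]

For $b\ge0$ and $z\in\mathbb R$, define
\begin{align*}
q(b)&=\lambda(1-F(b)),&R(b)&=\lambda\E[u(Y)\ind{\{Y\le b\}}],\\
H(b,z)&=R(b)+q(b)u(z),&g(z)&=\lambda\E[u(Y\wedge z)].
\end{align*}
The function $g$ is continuous and nondecreasing with $g(0)=0$. Since $u$ is increasing,
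\begin{equation}\label{eq:gH}
g(z)=H(z^+,z)=\min_{b\ge0}H(b,z),\qquad H(b,z)\le g(b)\quad\text{if }z\le b.
\end{equation}
For every bounded predictable field $\xi(t,y)$, we have
\begin{equation}\label{eq:mart}
\CE\Bigl[\sum_{j\le N_T}\xi(T_j,Y_j)-\lambda\int_0^T\!\!\int u(\xi(t,y))\diff F(y)\diff t\Bigr]=0.
\end{equation}
For $\gamma=0$, this is the compensation formula. For $\gamma>0$, it says that the usual exponential local martingale \citep[Chapter VIII]{Bremaud} has mean one, which holds because it is dominated by $e^{C(1+N_T)}$ for a constant $C$.

Our estimates rely on a standard verification argument, which we state in the form needed.

\begin{lemma}\label{lem:ver}
Let $U$ and $DU$ be bounded Borel functions on $[0,T]\times[0,\infty)$ such that
\[
U(t+r,a+r)-U(t,a)=\int_0^rDU(t+v,a+v)\diff v,\qquad 0\le r\le T-t,
\]
and put $z(t,a)=U(t,0)-U(t,a)$.
\begin{enumerate}[(i)]
\item Let $\mathsf B$ be $[0,\infty)$ or a finite subset of it. If $U(T,\cdot)\le0$ and $DU+p+\min_{b\in\mathsf B}H(b,z)\ge0$, then every $\mathsf B$-valued strategy costs at least $U(0,a_0)$.
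\item Let $\beta(t,a)\ge0$ be bounded and Borel. If $U(T,\cdot)\ge0$ and $DU+p+H(\beta,z)\le0$, then the strategy $b_t=\beta(t,A_{t-})$ costs at most $U(0,a_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any strategy, following $U(t,A_t)$ along a path gives
\[
L^b+U(T,A_T)-U(0,a_0)=\int_0^T\bigl(DU(t,A_t)+p(A_t)\bigr)\diff t+\sum_{j\le N_T}\xi(T_j,Y_j),
\]
where $\xi(t,y)=y\ind{\{y\le b_t\}}+z(t,A_{t-})\ind{\{y>b_t\}}$. Moreover, $\lambda\int u(\xi(t,y))\diff F(y)=H(b_t,z(t,A_{t-}))$. If $b$ is bounded, both assertions follow from \eqref{eq:mart} and the monotonicity of $\CE$. If $\mathsf B=[0,\infty)$, we bound $\xi(t,y)$ from below by the bounded field $y\wedge z(t,A_{t-})$ and use \eqref{eq:mart} and \eqref{eq:gH} for this field.
\end{proof}

If the claims are bounded, then $g$ is Lipschitz continuous on $\mathbb R$, and Picard iteration yields a unique bounded solution of
\begin{equation}\label{eq:hjb}
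U(t,a)=\int_t^T\Bigl(p(a+v-t)+g\bigl(U(v,0)-U(v,a+v-t)\bigr)\Bigr)\diff v.
\end{equation}
This is the HJB system in integrated form, with the wealth factored out. Lemma~\ref{lem:ver} with $\beta=z^+$ shows that $K^*=U(0,a_0)$.

\begin{corollary}\label{cor:stat}
Let $\rho\in\mathbb R$, and let $w:[0,\infty)\to\mathbb R$ be bounded, nondecreasing and Lipschitz continuous with $w(0)=0$. Let $\mathsf B$ be as above.
\begin{enumerate}[(i)]
\item If $w'\le p+\min_{b\in\mathsf B}H(b,w)-\rho$ a.e., then every $\mathsf B$-valued strategy costs at least $\rho T-w(a_0)$.
\item If $\beta(a)\ge w(a)$ is bounded and Borel, and $w'\ge p+g(\beta)-\rho$ a.e., then the strategy $\beta(A_{t-})$ costs at most $\rho T+w(\infty)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Choose a version of $w'$ for which the inequality holds everywhere. Apply Lemma~\ref{lem:ver} to $U=\rho(T-t)-w(a)$ in case (i). In case (ii), add $w(\infty)$ to $U$ and use \eqref{eq:gH}.
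\end{proof}

\section{The least favorable claim size distribution}\label{sec:lf}
In this section we fix the contract, $T$, $a_0$, $\lambda$ and $\gamma$, and maximize the gain $G=G(F)$ over $F$. We assume that $\int_0^Tp(a_0+t)\diff t<\Delta T$. Otherwise the surcharge does not depend on the strategy, and $G(F)=0$ for every $F$.

Let $\phi(q)$ be the value of $\CE[\Pi]$ when the reports form a Poisson process with intensity $q\ge0$. This function does not involve the claim sizes. Under a constant barrier $b$, the reported and the retained claims are independent, and therefore
\begin{equation}\label{eq:const}
K(b)=\phi(q(b))+TR(b).
\end{equation}

\begin{lemma}\label{lem:phi}
The function $\phi$ is analytic on $[0,\infty)$, and $\phi'$ is positive and strictly decreasing.
\end{lemma}

\begin{proof}
We first show that $\phi$ is analytic and concave. Let $\mathbb P_q$ be the law under which the reports form a Poisson process $\tilde N$ with intensity $q$. We have $A_t\ge r$ exactly when $a_0+t\ge r$ and there is no report in $((t-r)^+,t]$. Hence
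\begin{equation}\label{eq:phi0}
\E_q[\Pi]=\int\!\!\int_0^T\Bigl(1-\ind{\{a_0+t\ge r\}}e^{-q(t\wedge r)}\Bigr)\diff t\,\mu(\diff r).
\end{equation}
This is analytic and concave in $q$, which covers the case $\gamma=0$.

Let $\gamma>0$. Conditioning on $\tilde N_T$ shows that $\Xi(q)=e^{qT}\E_q[e^{\gamma\Pi}]$ is an entire power series with positive coefficients, and $\gamma\phi(q)=\log\Xi(q)-qT$. Fix $q>0$ and let $\mathbb Q$ be the probability measure with $\mathbb P_q$-density proportional to $e^{\gamma\Pi}$. Differentiating the series gives
\begin{equation}\label{eq:var}
\gamma q^2\phi''(q)=\operatorname{Var}_{\mathbb Q}(\tilde N_T)-\E_{\mathbb Q}[\tilde N_T].
\end{equation}

To find the sign, we describe the reports under $\mathbb Q$. Put $f=e^{\gamma P}$ and define a measure on $(0,T]$ by
\[
\nu(\diff v)=qe^{q(T-v)}\,\E_q\Bigl[e^{\gamma\int_v^Tp(A_t)\diff t}\Bigm|A_v=0\Bigr]\diff v+\delta_T(\diff v).
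\]
Suppose that the age at time $t<T$ is $a$. Given the past, the time of the next report, set to $T$ if there is none, has under $\mathbb Q$ the law
\[
\Gamma_{t,a}(\diff v)\ \propto\ f(a+v-t)\ind{\{v>t\}}\,\nu(\diff v).
\]
Since $P$ is concave, $f(a+v-t)/f(v-t)$ is nonincreasing in $v$. Thus $\Gamma_{t,a}$ is stochastically smaller than $\Gamma_{t,0}$. For the same reason, $f(v-t')\ind{\{v>t'\}}/f(v-t)$ is nondecreasing in $v\in(t,T]$ when $t<t'$. Thus $\Gamma_{t,0}$ is stochastically increasing in $t$.

Consider the Markov chain on $[0,T]$ with kernel $\Gamma_{v,0}$, absorbed at $T$. Let $\bar\ell(v)$ be the expected number of steps to absorption from $v$. It is finite because $e^{\gamma\Pi}$ is bounded, and it is nonincreasing by a monotone coupling. The expected number of reports after $t$, given age $a$ at time $t$, is $\ell(t,a)=\int\bar\ell\diff\Gamma_{t,a}$. Consequently,
\begin{equation}\label{eq:ell}
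\ell(t,0)\le\ell(t,a)\le\bar\ell(t)=1+\ell(t,0).
\end{equation}

With $\ell(T,\cdot)=0$, the process $M_t=\tilde N_t+\ell(t,A_t)$ is the square-integrable $\mathbb Q$-martingale with terminal value $\tilde N_T$. Between reports, $\ell(t,A_t)$ is a ratio of Lipschitz functions of $t$ whose denominator is at least one. So $M$ has finite variation and jumps only at reports. By \eqref{eq:ell}, its jumps $1+\ell(t,0)-\ell(t,A_{t-})$ lie in $[0,1]$. Therefore
\[
\operatorname{Var}_{\mathbb Q}(\tilde N_T)=\E_{\mathbb Q}\Bigl[\sum_{t\le T}(M_t-M_{t-})^2\Bigr]\le\E_{\mathbb Q}[\tilde N_T],
\]
and $\phi$ is concave by \eqref{eq:var}.

Finally, $\E_q[\Pi]\le\phi(q)\le\Delta T$ for all $\gamma\geq0$, so \eqref{eq:phi0} gives $\phi(\infty)=\Delta T>\phi(0)$. Thus $\phi$ is not affine. Being analytic and concave, it has a strictly decreasing derivative. This derivative is positive because $\phi$ is bounded from below.
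\end{proof}

The lemma lets us choose the claim sizes so that retaining a marginal claim costs exactly what it saves in premiums, whatever the barrier.

\begin{thm}\label{thm:lf}
Let $\Theta$ be uniformly distributed on $[0,\lambda]$, and let $F^\star$ be the distribution of
\[
Y^\star=u^{-1}\bigl(\phi'(\Theta)/T\bigr).
\]
Then $F^\star$ is continuous with compact support in $(0,\infty)$, and under $F^\star$ every constant barrier costs $\phi(\lambda)$. For every claim size distribution $F$,
\[
G(F)\le G(F^\star)=\phi(\lambda)-U^\star(0,a_0),
\]
where $U^\star$ solves \eqref{eq:hjb} for $F^\star$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:phi}, $Y^\star$ is a positive, continuous and strictly decreasing function of $\Theta$. This gives the first assertion. A constant barrier with report intensity $q$ retains the claims with $\Theta\ge q$. By \eqref{eq:const}, it costs $\phi(q)+\int_q^\lambda\phi'(v)\diff v=\phi(\lambda)$. The formula for $G(F^\star)$ follows. The function $g$ belonging to $F^\star$ is
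\[
g^\star(z)=\int_0^\lambda\min\{\phi'(v)/T,\,u(z)\}\diff v.
\]

Now let $F$ be arbitrary and put $\delta=(K^1(F)-\phi(\lambda))/T$. For $z\in\mathbb R$, let $q=q(z^+)\in[0,\lambda]$. By \eqref{eq:gH} and \eqref{eq:const},
\[
g(z)=R(z^+)+qu(z)\ge\frac{K^1(F)-\phi(q)}T+qu(z)=\delta+\int_q^\lambda\frac{\phi'(v)}T\diff v+qu(z)\ge\delta+g^\star(z).
\]
Hence $U^\star(t,a)+\delta(T-t)$ satisfies the conditions of Lemma~\ref{lem:ver}(i) for $F$. We obtain $K^*(F)\ge U^\star(0,a_0)+K^1(F)-\phi(\lambda)$, as claimed.
\end{proof}

\begin{remark}
Take a flat contract with $\gamma=0$, $a_0=0$ and $T>\mathcal S$. By \eqref{eq:phi0},
\[
Y^\star=\Delta\mathcal S(1-\mathcal S/T)\,e^{-\mathcal S\Theta},
\]
so the least favorable claim sizes are log-uniform.
\end{remark}

\section{Lower bounds for the optimal cost}\label{sec:bound}
We turn to bounds that do not involve the claim model. On $[0,1]$, consider
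\[
\chi_\infty(y)=1-y,\qquad\chi_0(y)=1-y+y\log y.
\]
Both functions decrease strictly from one to zero. For $i\in\{0,\infty\}$, let $B_i\in(0,1)$ solve
\begin{equation}\label{eq:B}
\int_0^{B_i}\frac{\diff y}{1+\chi_i(B_i)-\chi_i(y)}=1,\qquad\text{and put}\quad\kappa_i=\chi_i(B_i).
\end{equation}
The solution exists and is unique, because the integral is continuous and strictly increasing in $B_i$, starts at zero and exceeds one near $B_i=1$. For $i=\infty$ it equals $-\log(1-B_\infty)$, so $\kappa_\infty=1/e$.

\begin{thm}\label{thm:bound}
Assume (A1)--(A3). For all $\lambda$, $F$, $T$, $a_0$ and $\gamma\ge0$,
\begin{equation}\label{eq:main}
K^*\ge K^1-\frac{\Delta T}e-\sigma\qquad\text{and}\qquad K^*\ge\frac{K^1}2-\sigma.
\end{equation}
If $\gamma=0$, then also $K^*\ge K^1-\kappa_0\Delta T-\sigma$.
\end{thm}

\begin{proof}
We treat two cases together: $i=\infty$ with arbitrary $\gamma\ge0$, and $i=0$ with $\gamma=0$. For $z\ge0$, define
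\[
\psi_\infty(z)=\sup_{s>0}\frac{P(s)-z}s,\qquad\psi_0(z)=\sup_{q\ge0}\Bigl(\int(1-e^{-qr})\,\mu(\diff r)-qz\Bigr).
\]
Both functions take values in $[0,\Delta]$. Put $k_i=\inf_{z\ge0}(g(z)+\psi_i(z))$.

\emph{Step 1: constant barriers.} We claim that
\begin{equation}\label{eq:K1}
K^1\le k_iT+\sigma-P(a_0).
\end{equation}
Use the constant barrier $z$, and let $\tilde N_T$ be the number of reports. Then
\[
L^z=\sum_{j\le N_T}(Y_j\wedge z)+\bigl(\Pi^z-z\tilde N_T\bigr).
\]
This reads the barrier as a deductible, a view also taken by \cite{Holtan}. The surcharge before the first report is at most $\sigma-P(a_0)$. Each report starts a stretch that lasts until the next report or until $T$. A stretch of length $s$ contributes $P(s)-z\le s\psi_\infty(z)$ to the bracket. So the bracket is at most $\psi_\infty(z)T+\sigma-P(a_0)$ on every path. The sum has certainty equivalent $g(z)T$ by \eqref{eq:mart}. This proves \eqref{eq:K1} for $i=\infty$.

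For $\gamma=0$, formula \eqref{eq:phi0} and the identity $\int(r-a_0)^+\mu(\diff r)=\sigma-P(a_0)$ give
\[
\phi(q)\le\sigma-P(a_0)+T\int(1-e^{-qr})\,\mu(\diff r).
\]
Inserting this and $R(z)=g(z)-q(z)z$ into \eqref{eq:const} proves \eqref{eq:K1} for $i=0$.

\emph{Step 2: splitting the contract into flat ones.} For measurable $y:(0,\infty)\to[0,1]$, we have
\begin{equation}\label{eq:split}
\psi_i\Bigl(\int ry(r)\,\mu(\diff r)\Bigr)\le\int\chi_i(y(r))\,\mu(\diff r).
\end{equation}
For $i=\infty$, this follows from $P(s)=\int(s\wedge r)\,\mu(\diff r)$ and $s\wedge r-ry\le(s\wedge r)(1-y)\le s\chi_\infty(y)$. For $i=0$, it follows from $1-e^{-v}-vy\le\chi_0(y)$, applied with $v=qr$.

\emph{Step 3: the additive bounds.} Let $\omega$ be the increasing solution of $\omega'=1+\kappa_i-\chi_i(\omega)$ with $\omega(0)=0$. By \eqref{eq:B}, it reaches $B_i$ at time one, and we keep it constant afterwards. Then
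\[
\omega'=\ind{[0,1)}+\kappa_i-\chi_i(\omega)\quad\text{a.e.},\qquad0\le\omega(a)\le a\wedge1.
\]
Put $w(a)=\int r\,\omega(a/r)\,\mu(\diff r)$. This function is nondecreasing and Lipschitz continuous, and $0\le w\le P$. By \eqref{eq:split} and the definition of $k_i$, for almost every $a$,
\begin{align*}
w'(a)&=p(a)+\kappa_i\Delta-\int\chi_i(\omega(a/r))\,\mu(\diff r)\\
&\le p(a)+\kappa_i\Delta-\psi_i(w(a))\le p(a)+g(w(a))-(k_i-\kappa_i\Delta).
\end{align*}
Corollary~\ref{cor:stat}(i) gives $K^*\ge(k_i-\kappa_i\Delta)T-P(a_0)$. Together with \eqref{eq:K1}, we get $K^*\ge K^1-\kappa_i\Delta T-\sigma$.

\emph{Step 4: the multiplicative bound.} Let $\rho=k_\infty/2$ and $w(a)=\int_0^a(p(v)-\rho)^+\diff v\le P(a)$. We check that $w'\le p+g(w)-\rho$ a.e. Where $p(a)\ge\rho$, this holds because $g(w)\ge0$. Where $p(a)<\rho$, assumption (A2) gives $w(a)=w(\infty)\ge P(s)-\rho s$ for all $s$. Hence $\psi_\infty(w(a))\le\rho$ and $g(w(a))\ge k_\infty-\rho=\rho$, while $w'(a)=0$. Corollary~\ref{cor:stat}(i) and \eqref{eq:K1} now give
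\[
K^*\ge\frac{k_\infty T}2-P(a_0)\ge\frac{K^1-\sigma-P(a_0)}2\ge\frac{K^1}2-\sigma.\qedhere
\]
\end{proof}

\section{Sharpness of the bounds}\label{sec:sharp}
In this section and the next, the contract is flat and $a_0=0$. We measure time in units of $\mathcal S$ and money in units of $\Delta\mathcal S$, so that $\Delta=\mathcal S=\sigma=1$. Note that the barrier zero costs at most $T$. Corollary~\ref{cor:stat} now reduces to the evaluation of one integral.

\begin{lemma}\label{lem:flat}
Let $0<\rho<1$, let $\Lambda:[0,\bar z]\to[0,\infty)$ be nondecreasing, and put
\[
\tau=\int_0^{\bar z}\frac{\diff z}{1-\rho+\Lambda(z)}.
\]
\begin{enumerate}[(i)]
\item Let $\mathsf B$ be finite or $[0,\infty)$, and let $\Lambda=\min_{b\in\mathsf B}H(b,\cdot)$. If $\Lambda(\bar z)\ge\rho$ and $\tau\le1$, then every $\mathsf B$-valued strategy costs at least $\rho T$.
\item Let $\beta$ be nondecreasing on $[0,\bar z]$ with $\beta(z)\ge z$ and $g(\beta(z))\le\Lambda(z)$. If $\Lambda(\bar z)\le\rho$ and $\tau\ge1$, then some strategy with values in the range of $\beta$ costs at most $\rho T+1$.
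\end{enumerate}
\end{lemma}

\begin{proof}
On $[0,\tau\wedge1]$, let $w$ be the inverse of $z\mapsto\int_0^z(1-\rho+\Lambda(y))^{-1}\diff y$. There, $w'=p+\Lambda(w)-\rho$ a.e. Keep $w$ constant afterwards. In case (i), we then have $w=\bar z$ and $w'=0\le p+\Lambda(w)-\rho$. In case (ii), we have $p=0$ and $w'=0\ge p+\Lambda(w)-\rho$, and also $w(\infty)\le1$ because $w'\le1$. Now apply Corollary~\ref{cor:stat}, with the barrier $\beta(w(a))$ in case (ii).
\end{proof}

When we use part (ii) without naming $\beta$, we take $\beta(z)=z$. We begin with linear utility, where the following result shows that $\kappa_0$ cannot be lowered.

\begin{thm}\label{thm:neutral}
Let $\gamma=0$ and $Y=e^{-\Theta}$, with $\Theta$ uniform on $[0,\lambda]$. Then $G\ge(\kappa_0-e^{-\lambda})T-1$.
\end{thm}

\begin{proof}
By \eqref{eq:phi0}, $\phi(q)\ge(1-e^{-q})T$. A constant barrier with report intensity $q$ has $R=e^{-q}-e^{-\lambda}$. So \eqref{eq:const} gives $K^1\ge(1-e^{-\lambda})T$. On the other hand, for $z\in[0,1]$,
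\[
g(z)\le\int_0^\infty(e^{-v}\wedge z)\diff v=1-\chi_0(z).
\]
We apply Lemma~\ref{lem:flat}(ii) with $\Lambda=1-\chi_0$, $\bar z=B_0$ and $\rho=1-\kappa_0$. Here $\tau=1$ by \eqref{eq:B}, and hence $K^*\le(1-\kappa_0)T+1$.
\end{proof}

For exponential utility we prove more than sharpness. Call a strategy \emph{clock-blind} if $b_t=\beta(I_{t-},t,X^b_{t-})$ for a bounded Borel function $\beta\ge0$. Such a strategy uses every state variable of \cite{ET} except the clock. Constant barriers are clock-blind, and so are strategies with one constant barrier per class.

\begin{thm}\label{thm:blind}
Let $\varepsilon\in[1/e,1)$ and $\theta=\varepsilon(1+\log\varepsilon)\in[0,1)$. Let $\gamma\ge2$ be an integer, and put
\[
\alpha=\frac\gamma{\gamma-1},\qquad\delta_\gamma=\frac2{\gamma-1}+\frac{3\log(2\gamma)}\gamma.
\]
Suppose that $\lambda=\alpha e^{-\gamma\theta}$ and that $Y-\theta$ is exponentially distributed with mean $1/\gamma$. Then, for $T\ge1$ and every clock-blind strategy $b$,
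\[
K^*\le(1-\varepsilon+\delta_\gamma)T+1\qquad\text{and}\qquad K(b)\ge(1-\theta-\delta_\gamma)T.
\]
\end{thm}

\begin{proof}
Here $q(y)=\alpha e^{-\gamma(y\vee\theta)}$ and $\alpha/\gamma=\alpha-1=1/(\gamma-1)$. For $z\in[0,1]$,
\[
g(z)=\int_0^ze^{\gamma y}q(y)\diff y\le\frac\alpha\gamma+\alpha(z-\theta)^+\le\frac2{\gamma-1}+(z-\theta)^+=:\Lambda(z).
\]
Take $\bar z=\theta+1-\varepsilon\le1$ and $\rho=\Lambda(\bar z)=1-\varepsilon+2/(\gamma-1)$. If $\rho\ge1$, the bound on $K^*$ is trivial. Otherwise it follows from Lemma~\ref{lem:flat}(ii), since $\tau=\theta/\varepsilon-\log\varepsilon=1$.

For the second bound, the idea is that a report made in class 2 changes neither the class nor the wealth. A clock-blind strategy cannot react to it.

Let $\pi_2$ be the premium rate in class 2. Define, claim by claim,
\[
\hat b_t=\beta\bigl(2,t,x+(c-\pi_2)t-\hat Z_{t-}\bigr),\qquad\hat Z_t=\sum_{j\le N_t}Y_j\ind{\{Y_j\le\hat b_{T_j}\}},
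\]
and let $\hat N$ count the claims with $Y_j>\hat b_{T_j}$. These are the barrier, the retained claims and the reports of a policyholder who is kept in class 2 forever. Let $E$ be the event that the jump times of $\hat N$ cut $[0,T]$ into intervals of length less than one. On $E$, induction over the claims shows that the actual policyholder stays in class 2 and uses the barrier $\hat b$. Thus $L^b=T+\hat Z_T$ on $E$.

The process $\hat b$ is a function of $\hat Z$ alone. If we compute $\hat N$ from an independent copy of the claims, keeping $\hat Z$ and $\hat b$, the marked point process $(\hat Z,\hat N)$ keeps its compensator as a function of its own past. It therefore keeps its law \citep{Jacod}. Hence, given $\hat Z$, the process $\hat N$ is Poisson with intensity $\alpha e^{-\gamma y_t}$, where $y_t=\hat b_t\vee\theta$.

Consider the cells $C_k=((k-1)/\gamma,k/\gamma]$ for $1\le k\le\lfloor\gamma T\rfloor$. By Jensen's inequality, the conditional mean number of jumps of $\hat N$ in $C_k$ is at least
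\[
v_k=\gamma^{-1}\exp\Bigl(-\gamma^2\int_{C_k}y_t\diff t\Bigr)\le1.
\]
So $C_k$ contains a jump with conditional probability at least $1-e^{-v_k}\ge v_k/2$.

Split the cells into $\gamma-1$ families according to the residue of $k$ modulo $\gamma-1$. Each family has at most $\alpha T+1\le3T$ cells. Suppose that every cell of one family contains a jump. Then the first of these jumps comes before time one, consecutive ones are less than one apart, and the last comes after $T-1$. So $E$ occurs. Given $\hat Z$, some family carries at most the fraction $1/(\gamma-1)$ of $\int_0^Ty_t\diff t$. Multiplying over its cells, we find
\begin{equation}\label{eq:PE}
\mathbb P(E\mid\hat Z)\ge(2\gamma)^{-3T}\exp\Bigl(-\gamma\int_0^T\alpha y_t\diff t\Bigr).
\end{equation}

Finally, $R(\hat b_t)=\alpha\int_\theta^{y_t}(1-e^{-\gamma y})\diff y\ge\alpha(y_t-\theta)-\alpha/\gamma$, which implies
\[
\alpha y_t\le R(\hat b_t)+\theta+\frac2{\gamma-1}.
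\]
Combining this with \eqref{eq:PE}, we arrive at
\[
\E\bigl[e^{\gamma L^b}\bigr]\ge\E\bigl[e^{\gamma(T+\hat Z_T)}\mathbb P(E\mid\hat Z)\bigr]\ge e^{\gamma(1-\theta-\delta_\gamma)T}\,\E\Bigl[e^{\gamma(\hat Z_T-\int_0^TR(\hat b_t)\diff t)}\Bigr].
\]
Since $\hat b$ is bounded, the last expectation equals one by \eqref{eq:mart}.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $\tilde K$ be either $K^1$ or the infimum of the cost over all clock-blind strategies. Then
\[
\sup_{\gamma,\lambda,F}\ \limsup_{T\to\infty}\frac{\tilde K-K^*}T=\frac1e.
\]
Moreover, the inequality $K^*\ge\tilde K/2-\sigma$ fails for some parameters if $1/2$ is replaced by any larger number.
\end{corollary}

\begin{proof}
Since $\tilde K\le K^1$, Theorem~\ref{thm:bound} bounds the supremum by $1/e$. For $\varepsilon=1/e$, Theorem~\ref{thm:blind} gives $\tilde K-K^*\ge(1/e-2\delta_\gamma)T-1$, and $\delta_\gamma\to0$ as $\gamma\to\infty$. The last assertion follows from Theorem~\ref{thm:blind} with large $\gamma$ and $T$, because $(1-\varepsilon)/(1-\theta)\to1/2$ as $\varepsilon\to1$.
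\end{proof}

For $\varepsilon=1/e$ we have $\theta=0$. The constant $1/e$ is thus approached with exponential utility and exponential claims, the two families used in the example of \cite{ET}. The barrier that realizes the gain is $(e^{a\wedge1}-1)/e$, a function of the age $a$ alone.

\cite{ET} allow every Lipschitz continuous utility. Theorem~\ref{thm:bound} does not extend to that class, even under concavity.

\begin{proposition}\label{prop:concave}
Drop (A3), and let $T>1$ and $\varepsilon\in(0,1)$. There are $\lambda$, $F$ and a concave, strictly increasing, Lipschitz continuous $h$ for which some strategy has a certainty equivalent exceeding that of every constant barrier by at least $T-1-\varepsilon$.
\end{proposition}

\begin{proof}
Choose $\lambda$ with $Te^{-\lambda/2}\le\varepsilon/2$. Let $Y$ be uniform on $[0,\delta]$, with $\delta$ so small that $(1+T)\E[Z_T]\le\varepsilon/2$. Define $h$ by $h(X_T^b)=-D(L^b)$, where $D(l)=l+M(l-T-1)^+$ and $M>0$. The certainty equivalent of the outlay is $D^{-1}(\E[D(L^b)])$.

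The strategy $b_t=(1-Z_{t-})^+$ retains claims of total size at most one, and it reports nothing unless $Z_T>1$. Hence $D(L^b)=L^b$ and
\[
\E[D(L^b)]\le1+\E[Z_T]+T\,\mathbb P(Z_T>1)\le1+\varepsilon/2.
\]

A constant barrier $b\le\delta/2$ reports at rate at least $\lambda/2$, so $\E[D(L^b)]\ge T-\varepsilon/2$ by \eqref{eq:phi0}. A constant barrier $b>\delta/2$ retains all claims below $\delta/2$. Their sum exceeds $T+2$ with a positive probability that does not depend on $b$. So $\E[D(L^b)]\ge T$ for all such $b$ if $M$ is large. Since $D$ is the identity up to $T+1$, the assertion follows.
\end{proof}

\section{Piecewise constant barriers}\label{sec:levels}
The scheme of \cite{ET} returns a barrier with finitely many levels. We now bound the accuracy that any method can guarantee with $n$ levels, however it selects them and switches between them. For the flat contract of Section~\ref{sec:sharp}, let
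\[
d_n=\sup_{\gamma,\lambda,F}\ \limsup_{T\to\infty}\frac{K^n-K^*}T.
\]
Corollary~\ref{cor:sharp} says that $d_1=1/e$. Define $\vartheta_1=1/3$ and $\vartheta_{k+1}=\vartheta_k-\vartheta_k^2+\vartheta_k^3/3$.

\begin{thm}\label{thm:levels}
Let $n\ge2$. For all $\gamma$, $\lambda$, $F$ and $T$, we have $K^n-K^*\le T/(2n-2)+1$. Moreover,
\[
\frac{\vartheta_{n+1}}{2+\vartheta_{n+1}}\le d_n\le\frac1{2n-2}\qquad\text{and}\qquad\lim_{n\to\infty}2n\,d_n=1.
\]
\end{thm}

\begin{proof}
\emph{Step 1: the upper bound.} Let $\rho>K^*/T$, $\delta=1/(n-1)$ and $\rho'=\rho+\delta/2$. It suffices to show that $K^n\le\rho'T+1$. This is trivial if $\rho'\ge1$, so assume that $\rho'<1$.

Let $\bar z$ be the first point $z\ge0$ at which either $g(z)$ reaches $\rho$ or $\int_0^z(1-\rho+g(y))^{-1}\diff y$ reaches one. It exists because the integrand is at least one while $g\le\rho$. If $g(\bar z)=\rho$, then Lemma~\ref{lem:flat}(i) gives $K^*\ge\rho T$, a contradiction. So $g(\bar z)<\rho$ and the integral equals one.

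For $v\in[0,\delta]$, define the levels
\[
z_j=\max\{z\in[0,\bar z]:g(z)\le v+j\delta\},\qquad j=0,\dots,n-1.
\]
Then $z_{n-1}=\bar z$. For $z\in[0,\bar z]$, let $\beta_v(z)$ be the smallest level that is at least $z$. The number $g(\beta_v(z))$ is at most the first point of the grid $\{v+j\delta\}$ that is at least $g(z)$. If $v$ is uniformly distributed, this grid point has mean $g(z)+\delta/2$. By Jensen's inequality,
\[
\frac1\delta\int_0^\delta\!\int_0^{\bar z}\frac{\diff z\diff v}{1-\rho'+g(\beta_v(z))}\ge\int_0^{\bar z}\frac{\diff z}{1-\rho+g(z)}=1.
\]
For some $v$, Lemma~\ref{lem:flat}(ii) therefore applies with $\rho'$, $\beta_v$ and $\Lambda=g\circ\beta_v$. It gives $K^n\le\rho'T+1$.

\emph{Step 2: a Riemann sum.} Let $\Sigma_k$ be the supremum of $\sum_i(y_i^3-y_{i-1}^3)/y_i$ over all partitions $0=y_0<y_1<\dots$ of $[0,1]$ into at most $k$ intervals. On $[0,y]$, the corresponding supremum is $y^2\Sigma_k$. We have $\Sigma_1=1$ and $\Sigma_k\le\int_0^13y\diff y=3/2$. Splitting off the last interval gives
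\[
\Sigma_{k+1}=\max_{0\le y\le1}\bigl(1-y^3+y^2\Sigma_k\bigr)=1+\tfrac4{27}\Sigma_k^3.
\]
By induction, $\Sigma_k=\frac32(1-\vartheta_k)$.

\emph{Step 3: the example.} Fix $0<d<\vartheta_{n+1}/(2+\vartheta_{n+1})$ and put $\rho=1-d$. Then $2d/\rho<\vartheta_{n+1}$, so we can choose $C>0$ with
\begin{equation}\label{eq:C}
C\rho^2\Sigma_{n+1}<1<\tfrac32C\rho^2(1-2d/\rho).
\end{equation}
Let $\eta>0$ satisfy $3\sqrt\eta+C\rho^2\Sigma_{n+1}\le1$, and put
\[
\zeta(y)=\eta(1+y)+C(y\wedge\rho)^3,\qquad0\le y\le2.
\]
The slope of $\zeta$ lies between $\eta$ and $m=\eta+3C$. Take $\gamma$ so large that
\begin{equation}\label{eq:gamma}
\frac1{\gamma\eta}<d\qquad\text{and}\qquad\frac\eta{2m}\,e^{\gamma\eta/2}\ge1.
\end{equation}
Define $\lambda\diff F$ as the image under $\zeta$ of the finite measure $\diff y/u(\zeta(y))$ on $[0,2]$. Then $F$ is continuous and $F(0)=0$. For a barrier $b$, let $y_b\in[0,2]$ be the length of the set $\{\zeta\le b\}$. We have
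\begin{equation}\label{eq:Hex}
H(b,z)=y_b+\int_{y_b}^2\frac{u(z)}{u(\zeta(y))}\diff y.
\end{equation}
We will also use that $u(z')/u(z)\ge e^{\gamma(z'-z)}$ for $0<z\le z'$.

\emph{Step 4: the optimal cost.} By \eqref{eq:Hex}, $g(\zeta(y))\le y+1/(\gamma\eta)$. We apply Lemma~\ref{lem:flat}(ii) with $\Lambda=g$, $\bar z=\zeta(\rho)$ and $\rho+1/(\gamma\eta)$ in place of $\rho$. The substitution $z=\zeta(y)$ and \eqref{eq:C} give
\[
\tau\ge\int_0^\rho\frac{3Cy^2}{d+y}\diff y\ge3C\int_0^\rho(y-d)\diff y>1.
\]
Hence $K^*\le(1-d+1/(\gamma\eta))T+1$.

\emph{Step 5: the cost with $n$ levels.} Let $\mathsf B$ have at most $n$ elements, and put $\Lambda=\min_{b\in\mathsf B}H(b,\cdot)$. For $y\in[0,1]$, let $\langle y\rangle$ be the smallest element of $\{y_b:b\in\mathsf B\}\cup\{1\}$ that is at least $y$. We claim that
\[
\Lambda(\zeta(y)+\eta)\ge\langle y\rangle.
\]
Take $b\in\mathsf B$ and $z=\zeta(y)+\eta$ in \eqref{eq:Hex}. If $y_b\ge y$, the first term is at least $\langle y\rangle$. If $y_b<y$, the integral covers $[y,y+\eta/(2m)]$, where $\zeta\le z-\eta/2$. It is then at least one by \eqref{eq:gamma}. This proves the claim.

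We apply Lemma~\ref{lem:flat}(i) with $\bar z=\zeta(1)+\eta$ and $1-\sqrt\eta$ in place of $\rho$. The claim gives $\Lambda(\bar z)\ge1$. The points $y_b$ cut $[0,\rho]$ into at most $n+1$ intervals, so Step 2 yields
\[
\tau\le\frac{2\eta}{\sqrt\eta}+\int_0^1\frac{\zeta'(y)}{\sqrt\eta+\langle y\rangle}\diff y\le3\sqrt\eta+\int_0^\rho\frac{3Cy^2}{\langle y\rangle}\diff y\le3\sqrt\eta+C\rho^2\Sigma_{n+1}\le1.
\]
Since $\mathsf B$ was arbitrary, $K^n\ge(1-\sqrt\eta)T$.

Steps 4 and 5 show that $d_n\ge d-\sqrt\eta-1/(\gamma\eta)$. Letting $\gamma\to\infty$ and then $\eta\to0$ gives $d_n\ge d$, which proves the lower bound. Finally, $\vartheta_k$ decreases to zero and $1/\vartheta_{k+1}-1/\vartheta_k\to1$. Thus $k\vartheta_k\to1$, and both bounds on $d_n$ are asymptotic to $1/(2n)$.
\end{proof}

\section{Numerical example}\label{sec:num}
Numerical quadrature in \eqref{eq:B} gives $B_0\approx0.567$ and $\kappa_0\approx0.111$. These approximations are not used in any proof.

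Consider a flat contract with $\mathcal S=2$ and premium rates $1$ and $1.1$, which are the initial rates in the example of \cite{ET}. Then $\Delta=0.1$ and $\sigma=0.2$. By Theorem~\ref{thm:bound}, optimal reporting improves on the best constant barrier by at most $3.7\%$ of the lower premium in the long run, whatever the claim model and the parameter $\gamma$. For linear utility the limit is about $1.1\%$. Table~\ref{tab:dn} shows how much of the spread $\Delta$ is lost in the worst case with $n$ levels.

\begin{table}[h]
\centering
\caption{Bounds on $d_n$ from Corollary~\ref{cor:sharp} and Theorem~\ref{thm:levels}, rounded outwards}
\label{tab:dn}
\begin{tabular}{lcccc}
\toprule
$n$&1&2&5&10\\
\midrule
lower bound&0.367&0.084&0.053&0.034\\
upper bound&0.368&0.368&0.125&0.056\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The example in Theorem~\ref{thm:levels} depends on $n$. It rules out a uniform error bound of higher order, but the error in a fixed model may decay faster. Likewise, $1/e$ is a supremum over all risk aversions, and the exact worst case for given parameters is the one in Theorem~\ref{thm:lf}. We have not determined $d_n$ exactly for $n\ge2$, and we have not treated contracts with deductibles.
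\end{remark}

\end{document}
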